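# WHICH KERNEL-BASED TESTS ARE ASYMPTOTICALLY MINIMAX?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ermakov proved that the test based on the $L_2$-norm of a kernel estimator is asymptotically minimax against the alternatives defined by the bias of its own statistic. We determine when the same holds for $\int\Psi(\hat S(t))\,dt$, supplemented by a screening test of vanishing level. Here $\hat S$ is a normalized kernel estimator, and $\Psi$ is convex, not affine, and of at most exponential growth. We treat two settings on the circle: signal detection in Gaussian white noise, and testing uniformity from $n$ observations with a smooth bell-shaped kernel and bandwidth $\lambda/n$. In both, minimaxity holds if and only if $\Psi-\Psi(0)$ is the cumulant generating function of an infinitely divisible law. For every other $\Psi$ we find the exact minimax power, and a single test that improves the noncentrality by a fixed factor wherever the bias is positive. In white noise the $L_p$-test, $1\le p<\infty$, is minimax only for $p=2$. For densities the power divergence of order $p>0$ is minimax exactly for $p\le2$, and the $L_1$-distance is not minimax.

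**Mathematics Subject Classification.** 62G10, 62G20, 62C20.

## 1. Introduction

Let a signal $S$ on the circle $\mathbb T=\mathbb R/\mathbb Z$ be observed in Gaussian white noise,
$$dY_\epsilon(t)=S(t)\,dt+\epsilon\,dw(t),\tag{1.1}$$
and let the hypothesis be $S=0$. Write $\hat S$ for a kernel estimator with bandwidth $h\to0$, scaled to unit variance. Ermakov [8] studied the Bickel–Rosenblatt statistic $\int\hat S^2$ (see [2]). He took as alternatives all signals that raise its expectation by a prescribed amount, and proved that the test is asymptotically minimax for these sets. He proved the same for densities when $nh^{3/2+\delta}\to\infty$, and for chi-squared tests in [7].

Every statistic defines sets of alternatives in this way. One might therefore suspect that any reasonable asymptotically normal statistic is minimax for its own sets. We ask for which $\Psi$ this is true of
$$T=\int_{\mathbb T}\Psi(\hat S(t))\,dt.\tag{1.2}$$
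We ask the same for kernel density estimators with $nh=\lambda$ fixed, a regime in which different divergences give different tests.

Under assumptions A1–A3 below, and with a screening test of vanishing level added, the answer depends neither on the model nor on the kernel. The test is minimax for its own sets if and only if
$$\Psi''(x)=\int_{\mathbb R}e^{ux}\,\mu(du)\tag{1.3}$$
in the interior of the domain of $\Psi$, for a positive measure $\mu$. By the Lévy–Khintchine formula, this means that $\Psi(x)-\Psi(0)=\log Ee^{x\zeta}$ with $\zeta$ infinitely divisible. Ermakov's statistic corresponds to a normal $\zeta$. The Hellinger and Kullback–Leibler statistics correspond to stable laws. If (1.3) fails, the loss is not confined to the worst case: one other test multiplies the noncentrality by at least a constant $1/\kappa>1$ at all alternatives with positive bias.

The closest work concerns sequence models. Ingster [11] and Ingster and Suslina [12] obtained sharp asymptotics for the exteriors of $l_p$-balls. They used product priors, a Hilbert norm with kernel $e^{uv}-1$, and statistics built from likelihood ratios and combined with thresholding. Our lower bound is a translation invariant version of their method. Kipnis [13] obtained sharp results for Poisson counts and $l_p$-separation with $p\le2$, and our screening test is of the kind used in [12, 13]. In these works the alternatives are given and a test is sought, whereas we start from the test.

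Limit theorems for $L_1$-norms of kernel estimators can be found in [9]. For histograms with bounded cell expectations, Holst [10] showed that Pearson's statistic is best among sums of functions of the counts against smooth alternatives. For $p$-norm tests in sequence models, Pinelis [17] compared efficiencies in given directions, and Kock and Preinerstorfer [14] ordered the consistency sets. In fixed dimension such tests are admissible [3]. The complete classes of Brown and Marden [4] consist of mixtures of likelihood ratios with linear and quadratic terms, and are a finite-dimensional relative of (1.3). We know of no earlier characterization of the statistics (1.2) that are minimax for their own bias.

Below, $C$ denotes positive constants, $\chi$ is an indicator, and $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ refer to $L_2$. We put $K_h=h^{-1}K(\cdot/h)$ and $\Phi(x_\alpha)=1-\alpha$, where $\Phi$ is the distribution function of a standard normal variable $\xi$.

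## 2. Main results

### 2.1. Settings and assumptions

We rescale both problems to a circle of length $N\to\infty$. The observation becomes a random measure $\omega$ with mean $(x_0+g(t))\,dt$, and the hypothesis becomes $g=0$.

**Setting W.** We observe (1.1) with $S\in L_2(\mathbb T)$ and $h=h_\epsilon\to0$. Put
$$\hat S(t)=\frac{h^{1/2}}{\epsilon\|K\|}\int K_h(t-s)\,dY_\epsilon(s),\qquad N=1/h,\quad x_0=0,\quad J=\mathbb R,\quad k=K/\|K\|.$$
The process $\epsilon^{-1}h^{-1/2}Y_\epsilon(t/N)$ defines a standard white noise $\omega$ with drift $g(t)=\epsilon^{-1}h^{1/2}S(t/N)$.

**Setting D.** We observe i.i.d. points $Z_1,\dots,Z_n$ with density $f$ on $\mathbb T$ and test $f=1$. Let $h=\lambda/n$ with $\lambda>0$ fixed. Put
$$\hat S(t)=\frac1n\sum_iK_h(t-Z_i),\qquad N=n,\quad x_0=1,\quad J=[0,\infty),\quad k=K_\lambda,$$
and let $\omega=\sum_i\delta_{nZ_i}$ and $g(t)=f(t/n)-1$.

In both settings $\hat S(t/N)=X_t:=\omega(k(\cdot-t))$, where $\omega(\phi)=\int\phi\,d\omega$. We write $\mathbf P_g,\mathbf E_g$ for probability and expectation, and assume the following.

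**A1.** $K$ is even, has bounded variation, vanishes outside $[-1,1]$, and $\int K=1$.

**A2.** In Setting D, $K$ is continuous on $\mathbb R$, and $K\in C^3(0,1)$ with $K'<0$ on $(0,1)$.

**A3.** $\Psi$ is continuous and convex on $J$, is not affine, and $|\Psi(x)|\le Ce^{C|x|}$.

The triangular, Epanechnikov and biweight kernels satisfy A2.

The constants are defined through an auxiliary model $P_g$, on the line or on the circle. In Setting W it is white noise with drift $g$. In Setting D it is the Poisson process with intensity $1+g$. We call $g$ *admissible* if it is locally square integrable (W), or locally integrable with $g\ge-1$ (D). For a statistic $G$, let $G_t$ be its translate by $t$. With $X=\omega(k)$, put
$$F=\Psi(X)-E_0\Psi(X)-a(X-x_0),\qquad \sigma^2=\int E_0(FF_t)\,dt,\qquad b(g)=\int E_gF_t\,dt .$$
Here $a=0$ in Setting W, while in Setting D it is determined by $\int E_0(FX_t)\,dt=0$. Define
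$$\kappa=\frac1\sigma\sup\frac{\sum_ia_ib(g_i)}{\Big(\sum_{i,j}a_ia_j\int\big(e^{\langle g_i,\,g_j(\cdot-t)\rangle}-1\big)dt\Big)^{1/2}},\tag{2.1}$$
where the supremum is over finite collections of numbers $a_i>0$ and compactly supported admissible step functions $g_i$ on the line, with $0/0=0$.

The normalized bias, the sets of alternatives and the test are
$$\Delta(g)=N^{1/2}\sigma^{-1}(\mathbf E_gT-\mathbf E_0T),\qquad \Im(\rho)=\{g:\Delta(g)\ge\rho\},$$
$$L=\chi\{N^{1/2}\sigma^{-1}(T-\mathbf E_0T)>x_\alpha\}.$$
For $\Psi(x)=x^2$ in Setting W these are the objects of [8], with constant weights and periodic boundary conditions.

For a test $W$, let $\beta(W,g)=\mathbf E_g(1-W)$ and $\beta(W,\Im)=\sup_{g\in\Im}\beta(W,g)$. A family of tests has *asymptotic level* $\alpha$ if $\limsup\mathbf E_0W\le\alpha$. It is *asymptotically minimax* for $\Im$ if, in addition, $\liminf(\beta(W',\Im)-\beta(W,\Im))\ge0$ for every family $W'$ of asymptotic level $\alpha$.

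Very large signals can destroy the normal approximation of $T$. We remove them by a screening test that does not depend on $\Psi$ or $K$. Put $\tau_N=\log N/\sqrt{\log\log N}$, $k_0(s)=e^{-s}\chi_{[0,1]}(s)$ and $g_\phi(t)=\langle g,\phi(\cdot-t)\rangle$. The test $U$ rejects if
$$\sup_{|I|\le1}\big|\omega(I)-x_0|I|\big|>\tau_N\quad\text{or}\quad V:=\int_0^N\Big(\omega(k_0(\cdot-t))-x_0\!\int\! k_0\Big)^2dt-N\|k_0\|^2>N^{2/3},$$
where $I$ runs over intervals. Put $L^+=\max(L,U)$ and
$$\mathcal M_1=\Big\{g:\sup_{|I|\le1}\Big|\int_Ig\Big|\le3\tau_N\Big\},\qquad \mathcal M=\Big\{g\in\mathcal M_1:\int_0^Ng_{k_0}^2\le N^{3/4}\Big\}.$$

### 2.2. Minimax power and the characterization

**Theorem 2.1.** *Assume A1–A3 in Setting W or D. Then $\sigma>0$ and $0<\kappa\le1$. For fixed $0<\alpha<1$ and $\rho>0$ the following hold.*

*(i) The tests $L$ and $L^+$ have level $\alpha+o(1)$. Uniformly in $g\in\mathcal M$,*
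$$\beta(L,g)=\Phi(x_\alpha-\Delta(g))+o(1).$$
*Moreover $\beta(L^+,\Im(\rho))\to\Phi(x_\alpha-\rho)$.*

*(ii) There are tests $L^*$ of level $\alpha+o(1)$, not depending on $\rho$, such that, uniformly over all $g$,*
$$\beta(L^*,g)\le\Phi\big(x_\alpha-\Delta(g)/\kappa\big)+o(1),$$
*and $\beta(L^*,g)=o(1)$ uniformly in $g\notin\mathcal M$.*

*(iii) Every family $W$ of asymptotic level $\alpha$ satisfies*
$$\liminf\beta(W,\Im(\rho))\ge\Phi(x_\alpha-\rho/\kappa).$$

Thus $L^*$ is asymptotically minimax. It is also asymptotically at least as powerful as $L$ at every $g$ with $\Delta(g)\ge0$.

**Theorem 2.2.** *Assume A1–A3 in Setting W or D. The following are equivalent:*

*(a) $L^+$ is asymptotically minimax for $\Im(\rho)$ for some, or equivalently all, $\alpha$ and $\rho$;*

*(b) $\kappa=1$;*

*(c) $\Psi$ is twice differentiable in the interior of $J$ and satisfies (1.3) there.*

**Remark 2.1.** If (c) fails, the unscreened test $L$ is not minimax either, since $L\le L^+$. If (c) holds, we claim minimaxity only for $L^+$.

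### 2.3. Signal detection

**Corollary 2.1.** *Assume A1 and A3 in Setting W. If $\Psi$ has polynomial growth, then $\kappa=1$ if and only if $\Psi$ is quadratic. For $\Psi(x)=|x|^p$ with $1\le p<2$, one can take as $L^*$ the screened $L_2$-test, and*
$$\kappa^2=\frac{(pE|\xi|^p)^2}{2\sigma^2}\int r^2(t)\,dt,\qquad r=\frac{K*K}{\|K\|^2}.\tag{2.2}$$

The first statement is a converse to Ermakov's theorem. Without polynomial growth there are other minimax statistics, such as $\Psi(x)=\cosh ux$ with $u\ne0$. For $p=1$ and the uniform kernel, (2.2) gives $\kappa^2=4/(9\pi-24)$.

**Remark 2.2.** If $\Psi$ is even, then $\Delta(g)\ge0$ for all signals. So for every $p\in[1,\infty)$ other than $2$, the $L_p$-test is asymptotically dominated on the whole space of signals.

### 2.4. Hypothesis testing on a density

**Corollary 2.2.** *Assume A1–A3 in Setting D. If $\Psi$ has polynomial growth, then $\kappa=1$ if and only if $\Psi''$ exists and is completely monotone on $(0,\infty)$. In particular, for the power divergences [6], given by $\Psi''(x)=x^{p-2}$ with $p>0$, one has $\kappa=1$ if and only if $p\le2$. For $\Psi(x)=|x-1|$ one has $\kappa<1$.*

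Hence the screened Hellinger ($p=1/2$), Kullback–Leibler ($p=1$) and Pearson ($p=2$) tests are minimax for their own sets, for every $\lambda$. So is the Jensen–Shannon test, for which $\Psi''(x)=1/(x(1+x))$.

## 3. Proof of Theorem 2.1

Let $\mathcal N$ be the linear space of statistics
$$G=\Gamma(\omega(\phi_1),\dots,\omega(\phi_d)),\qquad E_0G=0,$$
where the $\phi_i$ have compact support and bounded variation, and $\Gamma$ is continuous with $|\Gamma(x)|\le Ce^{C|x|}$. Then $F\in\mathcal N$.

For centered square integrable statistics that depend on a bounded interval, put
$$[G,G']=\int E_0(GG'_t)\,dt,\qquad \|G\|_*^2=[G,G]=\lim_{s\to\infty}\frac1sE_0\Big(\int_0^sG_t\,dt\Big)^2 .$$
This form is unchanged by translating either argument, and $\sigma=\|F\|_*$. If $G$ depends on an interval of length $l$, the variables $G_{t+jl}$, $j\in\mathbb Z$, are independent. Minkowski's inequality in $t\in[0,l]$ then gives
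$$\|G\|_*^2\le l\,E_0G^2.\tag{3.1}$$

For bounded admissible $g$ with compact support, let $\mathcal E_g=dP_g/dP_0$. In both settings
$$[G,\mathcal E_g-1]=\int E_gG_t\,dt,\qquad E_0(\mathcal E_g\mathcal E_{g'})=e^{\langle g,g'\rangle}.\tag{3.2}$$
So the ratio in (2.1) equals $[F,H]/\|H\|_*$, where $H=\sum_ia_i(\mathcal E_{g_i}-1)$.

Write $G\succeq G'$ if $E_gG\ge E_gG'$ for all admissible $g$, and put
$$v(G')=\inf\{\|G\|_*:G\in\mathcal N,\ G\succeq G'\},\qquad v=v(F).$$
The variable $e^{uX}$ is a positive multiple of $\mathcal E_g$, with $g=uk$ in Setting W and $g=e^{uk}-1$ in Setting D. Hence $G\succeq0$ implies
$$[G,e^{uX}-E_0e^{uX}]\ge0\quad(u\in\mathbb R),\qquad [G,X-x_0]=0.\tag{3.3}$$
The equality follows on dividing by $u$ and letting $u\to\pm0$.

On the circle put $T_G=\int_0^NG_t\,dt$ and $B_G(g)=\int_0^NE_gG_t\,dt$. Then $T_F-NT$ is constant, because $\int_0^N(X_t-1)\,dt=0$ in Setting D.

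We use three lemmas, which are proved at the end of the section. Let $R$ be the length of an interval on which $F$ depends.

**Lemma 3.1.** *We have $\mathbf E_gU\to1$ uniformly in $g\notin\mathcal M$. For each $C$, we have $\mathbf E_gU\to0$ uniformly in $g$ with $|g|\le C$ and $\int_0^Ng^2\le CN^{1/2}$.*

**Lemma 3.2.** *Let $G\in\mathcal N$, and in Setting D let $[G,X-1]=0$. Uniformly in $g\in\mathcal M$, we have $\mathbf E_gT_G=B_G(g)+o(N^{1/2})$, and the $\mathbf P_g$-law of $N^{-1/2}(T_G-B_G(g))$ converges to the centered normal law with variance $\|G\|_*^2$.*

**Lemma 3.3.** *There is $C$ such that for every $l>R$ one can find finitely many $a_i>0$ and admissible step functions $g_i$ supported in $[0,l]$ for which $H=\sum_ia_i(\mathcal E_{g_i}-1)$ satisfies*
$$E_0H^2\le l+1,\qquad \sum_ia_ib(g_i)\ge lv-Cl^{1/2}.$$

**The constant $\kappa$.** First we find a step function with $b(g)>0$. Let $\psi(c)=E_cF$ for the constant signal $c$.

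In Setting W, $\psi$ is strictly convex and $\psi(0)=0$. In Setting D, $\psi(0)=0$, $\psi'(0)=[F,X-1]=0$, and
$$\psi''(0)=\iint E_0\big\{\Psi(X+k(s)+k(s'))-\Psi(X+k(s))-\Psi(X+k(s'))+\Psi(X)\big\}\,ds\,ds'.$$
This is positive by A3, since the law of $X$ has support $[0,\infty)$. In both cases $\psi(c)>0$ for some $c$, and $b(c\chi_{[0,l]})=l\psi(c)+O(1)$ is positive for large $l$.

If $G\succeq F$, then (3.2) gives $[F,H]\le[G,H]\le\|G\|_*\|H\|_*$ for every $H$ as in (2.1). So the supremum in (2.1) is positive and at most $v$. By Lemma 3.3 and (3.1) it is at least $v$. Since $v\le\sigma$, we obtain
$$0<\kappa=v/\sigma\le1.\tag{3.4}$$

**Upper bounds.** Lemma 3.2 gives, uniformly on $\mathcal M$,
$$B_F(g)=\sigma N^{1/2}(\Delta(g)+o(1)).\tag{3.5}$$
Together with Lemmas 3.1 and 3.2, this proves (i), except for the bound $\liminf\beta(L^+,\Im(\rho))\ge\Phi(x_\alpha-\rho)$, which is obtained below.

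Let $G\succeq F$. In Setting D, (3.3) applied to $G-F$ gives $[G,X-1]=0$, so Lemma 3.2 applies. The test
$$\max\big(U,\ \chi\{T_G>x_\alpha\|G\|_*N^{1/2}\}\big)$$
has level $\alpha+o(1)$. Since $B_G\ge B_F$, its type II error is at most $\Phi(x_\alpha-\sigma\Delta(g)/\|G\|_*)+o(1)$ on $\mathcal M$. Outside $\mathcal M$ the error is $o(1)$. Take a sequence of such $G$ with $\|G\|_*\to v$, and let its index grow slowly enough with $N$. This proves (ii).

**Lower bound.** Fix $\rho'>\rho$ and a large $l$, and take $a_i,g_i,H$ from Lemma 3.3. Place $M=\lfloor N/(l+R)\rfloor$ blocks of length $l$ on the circle, with gaps at least $R$. Independently in each block, let $g$ be the translate of $g_i$ with probability $ca_iM^{-1/2}$, and let it be zero with the remaining probability. Put $g=0$ outside the blocks. We take
$$c=\frac{\sigma\rho'(l+R)^{1/2}}{\sum_ia_ib(g_i)}.$$

With probability tending to one, there are $O(N^{1/2})$ occupied blocks. Because of the gaps, $B_F(g)$ is the sum of their values $b(g_i)$. Chebyshev's inequality gives
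$$N^{-1/2}B_F(g)\to\sigma\rho'\quad\text{in probability}.\tag{3.6}$$
In Setting W, it follows from (3.5) that $g\in\mathcal M\cap\Im(\rho)$ with probability tending to one.

The Bayes likelihood ratio is $\prod_{j\le M}(1+cM^{-1/2}H^{(j)})$, where the $H^{(j)}$ are independent copies of $H$ under the hypothesis. Its logarithm is asymptotically normal with mean $-c^2s^2/2$ and variance $c^2s^2$, where $s^2=E_0H^2$. By the Neyman–Pearson lemma and Le Cam's third lemma, every test of asymptotic level $\alpha$ has average type II error at least $\Phi(x_\alpha-cs)+o(1)$. Finally,
$$cs\le\frac{\sigma\rho'\sqrt{(l+R)(l+1)}}{lv-Cl^{1/2}}\to\frac{\rho'}\kappa\qquad(l\to\infty).$$
Letting $\rho'\downarrow\rho$ proves (iii) in Setting W.

In Setting D we use the alternative $g'=(1+g)/(1+\bar g)-1$, where $\bar g=N^{-1}\int g=O_P(N^{-1/2})$. If the window of $F_t$ misses the occupied blocks, then $E_{g'}F_t-E_gF_t=O(\bar g^2)$, because $\psi'(0)=0$. Otherwise this difference is $O(|\bar g|)$. Hence $B_F(g')-B_F(g)=O_P(1)$, and again $g'\in\mathcal M\cap\Im(\rho)$ with probability tending to one.

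Fix $\eta>0$. With probability tending to one, a Poisson process with intensity $(1+\eta)(1+g)$ has at least $n$ points, and $n$ of them chosen at random form a sample with law $\mathbf P_{g'}$. So any test in Setting D yields a test in this Poisson model with the same asymptotic errors. The preceding argument applies with
$$s^2=\sum_{i,j}a_ia_j\big(e^{(1+\eta)\langle g_i,g_j\rangle}-1\big).$$
Letting $\eta\to0$ first proves (iii).

The construction also supplies bounded alternatives with $\int g^2=O(N^{1/2})$ and $\Delta(g)\to\rho'$. For them $\beta(L^+,g)\to\Phi(x_\alpha-\rho')$ by Lemmas 3.1 and 3.2. This completes (i). ∎

**Proof of Lemmas 3.1 and 3.2.** *Preliminary estimates.* Let $\phi$ have compact support and bounded variation. Integration by parts gives $|g_\phi|\le C\tau_N$ on $\mathcal M_1$. The Fourier transforms satisfy
$$|\hat\phi(y)|\le\frac C{1+|y|}\le C|\hat k_0(y)|,\qquad\text{since}\quad \hat k_0(y)=\frac{1-e^{-1+iy}}{1-iy}.$$
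By Parseval's identity, $\int_0^Ng_\phi^2\le CN^{3/4}$ on $\mathcal M$. Considering separately the set where $|g_\phi|>1$, we get for every fixed $c>0$
$$\sup_te^{c|g_\phi(t)|}\le N^{o(1)}\ \text{ on }\mathcal M_1,\qquad \frac1N\int_0^Ne^{c|g_\phi|}\,dt\le C\ \text{ on }\mathcal M.\tag{3.7}$$
For $G\in\mathcal N$, the Gaussian and Poisson moment generating functions bound $E_gG_t^4$ by a finite sum of terms $Ce^{C|g_\phi(t)|}$. Thus
$$\sup_tE_gG_t^4\le N^{o(1)}\ \text{ on }\mathcal M_1,\qquad \frac1N\int_0^NE_gG_t^4\,dt\le C\ \text{ on }\mathcal M.\tag{3.8}$$

In Setting D put $m(dt)=(1+g)\,dt$. Let $T^{(j)}$ be $T_G$ computed from the first $j$ terms of an i.i.d. sequence with law $m/N$. If $\nu$ is an independent Poisson variable with mean $N$, then $T^{(\nu)}$ has the $P_g$-law of $T_G$.

Let $G$ depend on an interval of length $R'$. Adding a point $z$ changes $T_G$ by at most $Ce^{Cj'}$, where $j'$ is the number of points within distance $R'$ of $z$. So for $j\le2N$,
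$$E|T^{(j+1)}-T^{(j)}|\le\frac CN\int_0^Ne^{Cm([z-R',z+R'])}m(dz)\le\frac CN\int_0^Ne^{Cm([t-2R',t+2R'])}dt.\tag{3.9}$$
By (3.7), this is at most $N^{o(1)}$ on $\mathcal M_1$ and at most $C$ on $\mathcal M$.

*Screening.* Let $|g|\le C$. In Setting W, the supremum in the definition of $U$ is $O_P(\sqrt{\log N})$. In Setting D, an interval of length 2 contains at least $\tau_N$ points with probability at most $(C/\tau_N)^{\tau_N}=o(1/N)$. In both cases the first condition of $U$ holds with vanishing probability. If $g\notin\mathcal M_1$, it holds with probability tending to one, by Chebyshev's inequality on a single interval.

The statistic $V$ has the form $T_G$ with $G\in\mathcal N$ and $B_G(g)=\int g_{k_0}^2$; in Setting D this uses $\int g=0$. On $\mathcal M_1$, finite range dependence, (3.8) and (3.9) give
$$V=\int_0^Ng_{k_0}^2+O_P(N^{1/2+o(1)}).$$
Lemma 3.1 follows.

*Normality under $P_g$.* Take any sequence $g=g_N\in\mathcal M$. Let $\theta$ be uniform on $[0,N]$. Given $\theta$, let $\omega,\omega'$ be independent with law $P_{g(\cdot+\theta)}$.

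For each $\phi$ as above, $g_\phi(\theta)\to0$ in probability. The conditional value of $Ee^{i\omega(\phi)}$ is the null value multiplied by $\exp(ig_\phi(\theta))$ in the Gaussian case, and by $\exp(g_{\tilde\phi}(\theta))$ in the Poisson case. Here $\tilde\phi=e^{i\phi}-1$ again has compact support and bounded variation. So the finite-dimensional laws of $(\omega,\omega')$ converge to those of two independent null copies.

The uniform integrability provided by (3.8) gives
$$\frac1N\int_0^N\operatorname{Cov}_g(G_t,G_{t+s})\,dt=E\{G(\omega)G_s(\omega)-G(\omega)G_s(\omega')\}\to E_0(GG_s),$$
boundedly in $s$. Integrating over $|s|\le R'$, we get $N^{-1}\operatorname{Var}_gT_G\to\|G\|_*^2$.

Now cut the circle into pieces of length about one, and discard a bounded number of them to open the circle. The integrals of $G_t$ over the remaining pieces are dependent only within a fixed range. Their third absolute moments sum to $O(N)$ by (3.8). Lyapunov's theorem for such sums (see [5]) gives the asserted normal limit under $P_g$. This proves Lemma 3.2 in Setting W.

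*Fixed sample size.* We use a de-Poissonization argument of a standard kind (cf. [16]). Apply the last result to $G+c(X-1)$ for all $c$. Since $[G,X-1]=0$, the variables $N^{-1/2}(T^{(\nu)}-B_G(g))$ and $N^{-1/2}(\nu-N)$ have independent normal limits.

Conditioning on $|\nu-N|\le\eta N^{1/2}$ therefore leaves the first limit unchanged. By (3.9), the conditional expectation of $N^{-1/2}|T^{(\nu)}-T^{(N)}|$ is at most $C\eta$. As $T^{(N)}$ is independent of $\nu$, letting $\eta\to0$ gives the normal limit under $\mathbf P_g$.

It remains to compare the means. Given the number of points in the window $I$ of $G_t$, the two models agree on $I$. The norm $\sum_je^{Cj}|\pi_j|$ on sequences is submultiplicative under convolution. In this norm the Bernoulli and Poisson laws with mean $p=m(I)/n$ have size at most $e^{Cp}$ and differ by at most $Cp^2$. Replacing the $n$ factors one at a time gives
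$$|\mathbf E_gG_t-E_gG_t|\le Cn^{-1}m(I)^2e^{Cm(I)}\le N^{-1+o(1)}.$$
Integration over $t$ completes the proof. ∎

For Lemma 3.3 we need an approximation that preserves nonnegativity of the bias. The device of adding a small term of high degree is familiar from [15]. Divide $[0,l]$ into $d$ equal cells, and let $\mathcal F_d$ be generated by the values of $\omega$ on the cells.

**Lemma 3.4.** *Let $G\in L_2(\mathcal F_d,P_0)$ be centered, with $E_gG\ge0$ for all admissible $g$ that are constant on the cells. Then $G$ is an $L_2$-limit of centered polynomials $G'\succeq0$ in the cell values.*

*Proof.* Identify such step functions $g$ isometrically with vectors $x\in\mathbb R^d$. The admissible $x$ form a convex set containing $0$. We have $\mathcal E_g=\sum_\gamma x^\gamma h_\gamma/\sqrt{\gamma!}$, where $\gamma$ runs over multi-indices and $h_\gamma$ is the orthonormal basis of Hermite or Charlier polynomials.

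If $G=\sum c_\gamma h_\gamma$, then $q(x):=E_gG=\sum c_\gamma x^\gamma/\sqrt{\gamma!}$. We give $q$ the norm $c=(\sum c_\gamma^2)^{1/2}$. By the Cauchy–Schwarz inequality, its homogeneous parts satisfy $|q_j(x)|\le c|x|^j/\sqrt{j!}$.

Fix $0<r<1$ and put $w_j=(r|x|)^j/\sqrt{j!}$, so that $|q_j(r^2x)|\le cr^jw_j$. We claim that for admissible $x$,
$$\sum_{j<2m}q_j(r^2x)+\frac c{1-r}\,w_{2m}\ge0.\tag{3.10}$$
If $r^2|x|^2\le2m$, then $w_j\le w_{2m}$ for $j\ge2m$, and (3.10) follows from $q(r^2x)\ge0$. If $r^2|x|^2>2m$, then $w_j\le w_{2m}$ for $j<2m$, and (3.10) follows term by term.

The squared norm of the polynomial $|x|^{2m}$ is
$$\sum_{|\gamma|=m}\Big(\frac{m!}{\gamma!}\Big)^2(2\gamma)!=m!^2\sum_{|\gamma|=m}\prod_i\binom{2\gamma_i}{\gamma_i}\le(2m)!\,(m+1)^d.$$
So the last term of (3.10) has norm $O(r^{2m}m^{d/2})$. The left side of (3.10) therefore tends to $q$ in norm as $m\to\infty$ and then $r\to1$. It is the expectation of a centered polynomial $G'$ in the cell values. For arbitrary admissible $g$, the value $E_gG'$ depends only on the cell averages of $g$. Hence $G'\succeq0$. ∎

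**Proof of Lemma 3.3.** After a translation, $F$ depends on $[0,R]$. The functional $v(\cdot)$ is nonnegative and sublinear on $\mathcal N$. By the Hahn–Banach theorem there is a linear functional $\Lambda\le v(\cdot)$ with $\Lambda(F)=v$. It has three properties:

- $|\Lambda(G)|\le\|G\|_*$, because $v(\pm G)\le\|G\|_*$.
- $\Lambda(G_t)=\Lambda(G)$, because $\|G_t-G\|_*=0$.
- $\Lambda(G)\ge0$ if $G\succeq0$, because then $v(-G)=0$.

Let $\mathcal F$ be generated by $\omega$ on $[0,l]$. By (3.1) and the Riesz theorem, there is a centered $\mathcal F$-measurable $H_0$ with $E_0H_0^2\le l$ such that $\Lambda(G)=E_0(GH_0)$ for all $\mathcal F$-measurable $G\in\mathcal N$.

We claim that $H_0$ lies in the closed convex cone generated by the variables $\mathcal E_g-1$, with $g$ an admissible step function on $[0,l]$. By martingale convergence along $d=2^j$, it suffices to show this for $H_d=E_0(H_0\mid\mathcal F_d)$. If it failed for $H_d$, separation in $L_2(\mathcal F_d)$ would give $G$ as in Lemma 3.4 with $E_0(GH_d)<0$. But the approximants of $G$ satisfy $E_0(G'H_d)=\Lambda(G')\ge0$, a contradiction.

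Put $\bar F=\int_{-R}^lE_0(F_t\mid\mathcal F)\,dt$. Then $b(g)=E_0(\bar F(\mathcal E_g-1))$ for $g$ supported in $[0,l]$. For $0\le t\le l-R$ we have $E_0(F_tH_0)=\Lambda(F_t)=v$. Bounding the remaining $t$ by the Cauchy–Schwarz inequality, we get
$$E_0(\bar FH_0)\ge(l-R)v-2R\,(l\,E_0F^2)^{1/2}.$$
Any element $H$ of the cone close enough to $H_0$ has the required properties. ∎

## 4. Proofs of Theorem 2.2 and the corollaries

The equivalence of (a) and (b) follows from Theorem 2.1. We next show that $\kappa=1$ if and only if
$$[F,G]\ge0\quad\text{for all }G\in\mathcal N\text{ with }G\succeq0.\tag{4.1}$$
If (4.1) holds and $G\succeq F$, then $[F,G]\ge\|F\|_*^2$, so $\|G\|_*\ge\|F\|_*$. If $G\succeq0$ and $[F,G]<0$, then $F+\eta G\succeq F$ has smaller seminorm than $F$ for small $\eta>0$. Now use (3.4).

**Sufficiency of (1.3).** Put $e_u(y)=(e^{uy}-1-uy)/u^2\ge0$, with $e_0(y)=y^2/2$. Integrating (1.3) twice gives
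$$\Psi(x)=\Psi(x_0)+\Psi'(x_0)(x-x_0)+\int e_u(x-x_0)\,e^{ux_0}\mu(du),\qquad x\in J.\tag{4.2}$$
At the endpoint $x=0$ in Setting D this holds by monotone convergence. There it also shows that $\int_{u<-1}u^{-2}\mu(du)<\infty$, so that $u^{-2}\mu(du)$ is a Lévy measure on $u\neq0$.

Let $G\succeq0$. By (3.3), the linear terms are orthogonal to $G$, and $[G,e_u(X-x_0)-E_0e_u(X-x_0)]\ge0$. The case $u=0$ follows by continuity. Integrating in $u$ gives (4.1). Fubini's theorem applies because $e_u\ge0$ and the integral in (4.2) is square integrable at $x=X$.

**Necessity of (1.3).** Call a function $\Theta$ on $J$ *conditionally positive definite* if
$$\sum_{i,j}a_ia_j\Theta(x_i+x_j)\ge0\qquad\text{whenever }x_i\in J,\ \sum_ia_i=0.$$
The next fact is classical (cf. [1]); a short proof is given below.

**Lemma 4.1.** *A continuous conditionally positive definite function on $J$ has a second derivative of the form (1.3) in the interior of $J$.*

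*Setting W.* Assume (4.1), and let $\sum a_i=0$. Put $\phi_i=x_i\chi_{[0,l]}/\int k$ and $G=\sum_{i,j}a_ia_j\mathcal E_{\phi_i+\phi_j}$. By (3.2),
$$E_gG=\Big(\sum_ia_ie^{\langle g,\phi_i\rangle}\Big)^2.$$
So $G\in\mathcal N$ and $G\succeq0$. With $\bar\Psi(x)=E\Psi(x+\xi)$, we obtain
$$0\le[F,G]=\sum_{i,j}a_ia_jb(\phi_i+\phi_j)=l\sum_{i,j}a_ia_j\bar\Psi(x_i+x_j)+O(1).$$
Let $l\to\infty$. Lemma 4.1 gives $\bar\Psi''(x)=\int e^{ux}\bar\mu(du)$.

Put $\mu=e^{-u^2/2}\bar\mu$ and $\Psi_1(x)=\int e_u(x)\,\mu(du)$. By Tonelli's theorem,
$$E\Psi_1(x+\xi)=\int u^{-2}\big(e^{ux}-(1+ux)e^{-u^2/2}\big)\bar\mu(du).$$
This is finite and has second derivative $\bar\Psi''$. So $E(\Psi-\Psi_1)(x+\xi)$ is affine in $x$. By completeness of the normal location family, $\Psi-\Psi_1$ is affine, and (1.3) holds.

*Setting D.* Assume (4.1). For compactly supported signed measures $\gamma$ on $J$, put
$$Q(\gamma)=\iint\Psi(x+y)\,\gamma(dx)\gamma(dy).$$
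By Lemma 4.1 it suffices to prove $Q(\gamma)\ge0$ for finitely supported $\gamma$ of total mass zero. We do this in three steps.

*Step 1: positivity on configurations.* Let $\omega_i$ be finitely many finite point configurations on the line, with multiple points allowed. Let $\sum a_i=0$ and $\gamma_t=\sum_ia_i\delta_{X_t(\omega_i)}$. We show that
$$\int Q(\gamma_t)\,dt\ge0.\tag{4.3}$$

Take an interval $I$ containing the $(2\lambda+1)$-neighbourhood of all the points. Divide it into equal cells of length less than one. Let $\mathbf n$ be the vector of cell counts, and let $\mathbf n_i$ be its value at $\omega_i$. Put
$$G=\sum_{i,j}a_ia_j\frac{\chi\{\mathbf n=\mathbf n_i+\mathbf n_j\}}{P_0(\mathbf n=\mathbf n_i+\mathbf n_j)}.$$
If $\mathbf f$ is the vector of cell averages of $1+g$, then, in multi-index notation,
$$E_gG=e^{-\int_Ig}\Big(\sum_ia_i\mathbf f^{\mathbf n_i}\Big)^2.$$
A bounded function of the counts has a bounded continuous extension, so $G\in\mathcal N$ and $G\succeq0$. By (3.3) and (4.1),
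$$\int\sum_{i,j}a_ia_jE_0\big(\Psi(X_t)\mid\mathbf n=\mathbf n_i+\mathbf n_j\big)\,dt\ge0.$$

If $[t-\lambda,t+\lambda]$ is not contained in $I$, it meets no occupied cell. Then the integrand vanishes, and so does $\gamma_t$. For the other $t$, the integrand tends uniformly to $Q(\gamma_t)$ as the cells shrink. This proves (4.3).

By discretization, (4.3) extends to any finite signed measure $A$ of mass zero on configurations with boundedly many points in a bounded interval. In that case $\gamma_t$ is the image of $A$ under $X_t$.

*Step 2: averaging.* Apply (4.3) to the integral of the translates of $A$ over $[0,l]$. This replaces $\gamma_t$ by $\int_0^l\gamma_{t-s}\,ds$. The new measure equals $\bar\gamma=\int\gamma_s\,ds$ on a $t$-interval of length $l-O(1)$. It vanishes outside an interval of length $l+O(1)$, and has bounded variation and support uniformly in $t$ and $l$. Dividing by $l$ and letting $l\to\infty$ gives $Q(\bar\gamma)\ge0$.

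The measures $\bar\gamma$ obtained in this way form a linear space $\mathcal O$. Taking a single point minus the empty configuration shows that $\mathcal O$ contains
$$\vartheta=\int(\delta_{k(t)}-\delta_0)\,dt,$$
which has mass zero and first moment one.

*Step 3: approximation.* Let $\varphi\in C_c^\infty(0,\infty)$. Choose an integer $m$ with $\operatorname{supp}\varphi\subset(0,mk(0))$. For $0<s<\lambda$, give the configuration $m\delta_s$ the weight $\varphi(mk(s))\,m|k'(s)|\,ds$. By A2, for small $t$ the image of this signed measure under $X_t$ has a density $\varphi_t$. As $t\to0$, $\varphi_t\to\varphi$ in $C^2$, with supports in a fixed compact set.

Now define $A$ on the configurations
$$m\delta_s+\varepsilon_1\delta_{-\lambda+\eta}+\varepsilon_2\delta_{\lambda-\eta},\qquad\varepsilon_1,\varepsilon_2\in\{0,1\},$$
by multiplying these weights by $(-1)^{\varepsilon_1+\varepsilon_2}$. Put $y_t=k(t+\lambda-\eta)$ and $z_t=k(t-\lambda+\eta)$. Then $\gamma_t=0$ unless both $y_t$ and $z_t$ are positive, that is, unless $|t|<\eta$. For $|t|<\eta$, the measure $\gamma_t$ has density
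$$\varphi_t(x-y_t-z_t)-\varphi_t(x-y_t)-\varphi_t(x-z_t)+\varphi_t(x)=y_tz_t\big(\varphi''(x)+o(1)\big),$$
uniformly as $\eta\to0$. Hence $\bar\gamma/\int y_tz_t\,dt$ tends to $\varphi''dx$ in total variation, with bounded supports. Since $\mathcal O$ is linear,
$$Q(\varphi''dx+c\vartheta)\ge0\qquad\text{for all }c\in\mathbb R.\tag{4.4}$$

Finally, let $\gamma$ be finitely supported, with mass zero and first moment $c$. Then $\gamma-c\vartheta$ annihilates affine functions. Its convolution with a smooth probability density supported in $(\eta,2\eta)$ therefore equals $\varphi''$ for some $\varphi\in C_c^\infty(0,\infty)$. Letting $\eta\to0$ in (4.4) gives $Q(\gamma)\ge0$. This proves Theorem 2.2. ∎

**Proof of Lemma 4.1.** We use Widder's theorem [18]: a continuous function $\Xi$ on an open interval, for which all matrices $(\Xi((x_i+x_j)/2))$ are nonnegative definite, is the two-sided Laplace transform of a unique positive measure.

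Let $\pi$ be a smooth probability density with compact support in $(0,1)$. The function $\Theta_\pi(x)=\int\Theta(x+y)\pi(y)\,dy$ is smooth and conditionally positive definite. Use the points $x_i,\ x_i+\eta$ with weights $-a_i/\eta,\ a_i/\eta$, and let $\eta\to0$. This shows that $\Theta_\pi''$ satisfies Widder's condition, so $\Theta_\pi''(x)=\int e^{ux}\mu_\pi(du)$.

Since $(\Theta_\pi)_{\pi'}=(\Theta_{\pi'})_\pi$, uniqueness shows that
$$\mu(du)=\mu_\pi(du)\Big/\int e^{uy}\pi(y)\,dy$$
does not depend on $\pi$. Thus the Laplace transform of $\mu$ is finite in the interior of $J$, and has the same mollifications as the distribution $\Theta''$. So the two coincide. ∎

**Proof of Corollaries 2.1 and 2.2.** If $\mu$ charges $(0,\infty)$, then (1.3) grows exponentially as $x\to+\infty$. If $\mu$ charges $(-\infty,0)$ in Setting W, it grows exponentially as $x\to-\infty$. So polynomial growth forces $\mu=c\delta_0$ in Setting W.

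In Setting D it forces $\operatorname{supp}\mu\subset(-\infty,0]$. By Bernstein's theorem, (1.3) with such a measure is equivalent to complete monotonicity of $\Psi''$. The function $x^{p-2}$ is completely monotone exactly for $p\le2$, and $|x-1|$ is not twice differentiable.

Let $\Psi(x)=|x|^p$ with $1\le p<2$ in Setting W. Then $\bar\Psi''$ is the Gaussian convolution of a symmetric unimodal measure. It is therefore largest at zero, where it equals $c_p=pE|\xi|^p$. Since $\bar\Psi'(0)=0$, we get $G:=c_p(X^2-1)/2\succeq F$.

The statistic $G$ is the second Hermite term of $F$, so $[G,F]=\|G\|_*^2$. If $G'\succeq F$, then (4.1) for the quadratic function gives $[G,G']\ge[G,F]$, whence $\|G'\|_*\ge\|G\|_*$. So $G$ attains the infimum $v$, and $v^2=\|G\|_*^2=\frac12c_p^2\int r^2$. This proves (2.2) and identifies $L^*$. ∎
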